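\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{External comparators when the index trial is designed after the external outcomes have been seen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External comparator analyses treat the population of the index trial as fixed, although the trial may be designed by investigators who know the external results. We study what this costs when estimating the average treatment effect in the index population from two randomized trials with bounded outcomes, under transportability in mean or in difference effect measure. The enrollment weights are bounded above and below, and are computed from the external data by one of $K$ known but otherwise arbitrary rules. Let $B=1+\log(2K)$, let $m$ be the size of the index trial, and let $k\le n$ be the effective dimension of the outcome model, a notion that covers stratified, H\"older, and unrestricted ($k=n$) models. When mean squared error is averaged over external sample sizes between $n$ and $2n$, we prove that the minimax risk under the least favorable rules is of order
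\[
\sqrt{k\min(B,k)}\big/n+1/m .
\]
In the unrestricted model, $n$ external records seen by one known rule are thus worth, in the worst case, $\sqrt n$ unseen records. An explicit estimator attains the rate by rerunning the rules on parts of the data. It needs no stability condition, and no records have to be withheld from the designers. We also treat a fixed external sample size, for binary outcomes whose risks are bounded away from zero and one but otherwise unrestricted, given $\sqrt n$ additional covariate vectors. There, uniformly consistent estimation is possible for every list of rules if and only if $\log K=o(\sqrt n)$; the exact rate remains open.
\end{abstract}

\noindent\textbf{Key words:} external comparators; transportability; outcome-dependent enrollment; inference after selection; minimax estimation

\section{INTRODUCTION}

An external comparator allows a treatment studied in an index trial to be compared with a treatment studied elsewhere. Ung et al.\ \cite{ung} identified such comparisons under transportability in mean and in effect measure, and gave efficient, multiply robust estimators for both. Their theory takes the two sources to be independent samples from fixed populations. In that setting, known participation odds suffice for $\sqrt n$-consistent estimation, however complicated the outcome regression may be \cite{robinsritov}.

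The external study, however, usually comes first. In the psoriasis example of \cite{ung}, the external trial opened two years before the index trial. Suppose that the designers of some index trial recruit preferentially from the subgroups in which the comparator appeared to do badly. Every identifiability condition can still hold, but the target population now depends on the sampling error in the external data. Regulators advise that design decisions be made blind to those data \cite{fda}, which is impossible once the results are known. It is then natural to ask whether stating in advance \emph{how} the results will be used can substitute for blinding.

Recent work on externally controlled trials adapts enrollment or sample size to baseline covariates \cite{xin,hanada}. Our problem is closer to inference after selection. Simultaneous methods protect against every possible selection, at a cost proportional to the dimension \cite{scheffe,berk}. Conditional methods use the selection rule \cite{fithian}, but their intervals can have infinite expected length \cite{kivaranovic}. Other guarantees require a stable or randomized rule \cite{dwork,zrnic}, a rule acting separately on many units \cite{zhang}, or a correct prior \cite{dawid}. The closest negative result is due to Gastpar et al.\ \cite{gastpar}: with noiseless labels and a fixed sample size, the error of a known learning algorithm may not be estimable from its training data. We know of no earlier minimax rate for an arbitrary known selection rule.

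In this paper, we find that rate for bounded outcomes and bounded enrollment weights, with risk averaged over a range of external sample sizes. Choosing among $K$ populations fixed in advance inflates the risk by at most the Bonferroni factor $B=1+\log(2K)$. Choosing freely inflates it by the Scheff\'e factor $k$, the dimension of the outcome model. We show that, for $B\le k$, choosing among $K$ outcome-dependent rules inflates it in the worst case by the geometric mean $\sqrt{kB}$ (Theorems 1 and 2). Prespecifying a rule therefore permits consistent estimation with no outcome model, but does not recover the precision of a blinded design. For binary outcomes with nondegenerate risks, we also find the threshold for consistency at a fixed sample size (Theorem 3). All proofs are in the Supplement.

\section{SAMPLING AND DATA STRUCTURE}

\subsection{Data structure}

Each record consists of baseline covariates $X$, a treatment $A$, and an outcome $Y\in[0,1]$. The external trial ($S=0$) compares treatments $2$ and $0$, and the index trial ($S=1$) compares treatments $1$ and $0$. Both assign treatment by a fair coin. We write $g_{s,a}(x)=\E[Y\mid X=x,S=s,A=a]$.

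The external records are independent draws from a law $P$ with covariate distribution $P_X$, and $D_N$ denotes the first $N$ of them. Norms and inner products of functions are those of $L^2(P_X)$.

\subsection{Sampling}

Fix $\Gamma\ge2$. An \emph{enrollment rule} is a jointly measurable map that turns any finite external dataset $D$ into a function $r(\cdot\,;D)$ with values in $[1/\Gamma,1]$. One may read $r(x;D)$ as the probability of enrolling a candidate with covariates $x$. The rule may involve subgroup searches, machine learning, or any other computation. A randomized rule is covered by fixing its seed.

The analyst knows a \emph{list} of rules $r_1,\dots,r_K$. The designers see all of $D_N$ and choose one rule $j$ in any way they wish. The index population then has covariate distribution
\[
Q_j(dx)=\frac{r_j(x;D_N)\,P_X(dx)}{\int r_j(\cdot\,;D_N)\,dP_X}.
\]
Given $D_N$ and $j$, the index trial consists of $m$ independent records with $X\sim Q_j$ and a fixed conditional law of $Y$ given $(X,A)$. The case $K=1$ is a fully prespecified procedure, and larger $K$ allows discretion. Throughout,
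\[
B=1+\log(2K).
\]
The odds of index trial participation are proportional to $r_j$. They are therefore bounded and known up to a constant, which is the most favorable case for weighting. Section 4.2 also allows them to be known only approximately.

\section{IDENTIFICATION}

\subsection{Causal estimand and identifiability conditions}

Let $Y^a$ be the potential outcome under treatment $a$. The estimand is the average treatment effect in the population actually recruited,
\[
\theta_j=\int \E[Y^1-Y^2\mid X=x,S=1]\,Q_j(dx).
\]
It depends on $D_N$ through $Q_j$. As in \cite{ung}, we assume consistency of potential outcomes and no trial engagement effects. Exchangeability over treatment and positivity hold by design. We also assume one of the following.

\medskip
\noindent\textbf{(T1)} \emph{Transportability in mean.} $\E[Y^2\mid X,S=1]=\E[Y^2\mid X,S=0]$.

\medskip
\noindent\textbf{(T2)} \emph{Transportability in effect measure.} $\E[Y^2-Y^0\mid X,S=1]=\E[Y^2-Y^0\mid X,S=0]$.

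\subsection{Identification}

To treat both strategies together, define for a record from either trial
\[
Z=\begin{cases}
I(A\ne0)\,(2Y-1)&\text{under T1},\\
\{I(A\ne0)-I(A=0)\}\,(2Y-1)&\text{under T2}.
\end{cases}
\]
Then $|Z|\le1$. The external regression $\mu(x)=\E[Z\mid X=x,S=0]$ equals $g_{0,2}-1/2$ under T1 and $g_{0,2}-g_{0,0}$ under T2. Applying Theorems 1 and 2 of \cite{ung} to the population $Q_j$ gives the following.

\begin{lemma}
Under T1 or T2, $\theta_j=\E[Z-\mu(X)]$, where the expectation is over one index record recruited under rule $j$, given $D_N$.
\end{lemma}

Outcome-dependent enrollment thus leaves identification intact. Its effect is on estimation.

\section{ESTIMATION}

\subsection{Risk and a benchmark}

An estimator $\widehat\theta$ may use both datasets, the list, and the chosen $j$. Its risk is
\[
R_N=\E\Big[\max_{j\le K}\E\big\{(\widehat\theta-\theta_j)^2\mid D_N\big\}\Big].
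\]
The inner expectation is over an index trial recruited under rule $j$ and over any randomization in the estimator. Thus $R_N$ is the mean squared error under the least favorable choice by the designers. The blinded case is standard.

\begin{lemma}
If $r_1,\dots,r_K$ do not depend on the external data, the normalized weighting estimator has $R_N\le 8\Gamma^2B/N+1/m$.
\end{lemma}

\subsection{Proposed replay estimator}

We consider outcome-modeling estimators
\begin{equation}\label{eq:om}
\widehat\theta(f)=\frac1m\sum_{i:\,S_i=1}\{Z_i-f(X_i)\},
\end{equation}
where $f$ takes values in $[-1,1]$ and is computed without the index data. The bias of $\widehat\theta(f)$ is proportional to $\langle r_j(\cdot\,;D_N),\mu-f\rangle$. The usual augmentation term does not remove it, because the weights were computed from the same records as the residuals. We instead correct $f$ against the populations that the rules \emph{would have} chosen from fewer records.

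Given $f$, a dataset $D$, and a batch of $h$ other external records, an \emph{update} computes
\[
\widehat b_j=\frac1h\sum_{i\in\text{batch}}r_j(X_i;D)\{Z_i-f(X_i)\},\qquad j=1,\dots,K.
\]
It finds the first index $J$ maximizing $|\widehat b_j|$ and returns $f+\widehat b_J\,r_J(\cdot\,;D)$, truncated to $[-1,1]$.

Let $\widetilde\mu$ be any initial estimator with values in $[-1,1]$, computed from $D_n$. Put $f_N=\widetilde\mu$ for $n\le N<n+h$. Let $f_{N+h}$ be the update of $f_N$ with dataset $D_N$ and records $N+1,\dots,N+h$. The \emph{replay estimator} at external sample size $N$ is $\widehat\theta(f_N)$. It uses the rules as black boxes and does not need to know which one was chosen.

The update is the one used in multiaccuracy boosting \cite{hebert}, which Kim et al.\ \cite{kim} applied to fixed classes of target populations. Testing each step on later records follows progressive validation \cite{blum}.

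\begin{theorem}
Suppose $\E\|\widetilde\mu-\mu\|^2\le\varepsilon^2$, where $0<\varepsilon\le2$. Let $H\ge1$ be an integer and take $h=\lceil\sqrt{40BH}/\varepsilon\rceil$. For every list of $K$ rules, the replay estimator satisfies
\[
\frac1H\sum_{N=n}^{n+H-1}R_N\le30\,\Gamma^2\varepsilon\sqrt{\frac BH}+\frac4m .
\]
If the index population is only known to have a density with respect to $P_X$ that lies within distance $\varrho$ of some $dQ_j/dP_X$, the bound becomes $60\,\Gamma^2\varepsilon\sqrt{B/H}+4\varrho^2\varepsilon^2+4/m$.
\end{theorem}

One may always take $\widetilde\mu=0$ and $\varepsilon=1$, so no outcome model is needed. Informally, whenever a rule finds a population in which $f_N$ is biased, the next update moves $f_N$ closer to $\mu$. This can happen only a limited number of times, as in the analysis of interactive query release \cite{hardt}. At most sample sizes the rules can therefore find no such population, even though no records remain with which to check.

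The left side is the mean squared error when $N$ is uniform on the stated range and independent of the records. This describes, for example, an accruing data source with a haphazard closing date. The theorem also implies that, for each $P$, the risk is within ten times the bound at nine tenths of the sample sizes in the range.

\subsection{The minimax rate}

We say that a model $\mathcal P$ for the external data has \emph{effective dimension} $k\le n$, with constants $C_0$ and $c_0\in(0,1/4]$, if the following two conditions hold.

\medskip
\noindent\textbf{(M1)} \emph{Estimability.} Some estimator based on $D_n$ has $\E\|\widetilde\mu-\mu\|^2\le C_0k/n$ throughout $\mathcal P$.

\medskip
\noindent\textbf{(M2)} \emph{Richness.} There are a covariate distribution, a partition into $k$ equally likely cells, and a function $u$ with values in $[0,1]$ and the same mean $u_0\ge c_0$ in every cell, with the following property. Write $q(x)$ for the cell containing $x$. For every $v\in[-1,1]^k$, the model contains the law with binary outcomes and
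\[
g_{0,0}(x)=\tfrac12,\qquad g_{0,2}(x)=\tfrac12+c_0\sqrt{k/n}\;u(x)\,v_{q(x)} .
\]

The saturated model with $k$ strata satisfies these conditions, using stratum means and $u=1$. The unrestricted model on an infinite covariate space satisfies them with $k=n$ and $\widetilde\mu=0$. A $\beta$-H\"older ball for $\mu$ on $[0,1]^d$, with covariate density bounded above and below, satisfies them with $k=\lfloor n^{1/(2\beta+d)}\rfloor^d$. Here M1 is the classical regression rate \cite{gyorfi}, and $u$ consists of one smooth bump on each of $k$ cubes.

Define
\[
R^*(n,K)=\sup_{\text{lists of $K$ rules}}\ \inf_{\widehat\theta}\ \sup\ \frac1n\sum_{N=n}^{2n-1}R_N ,
\]
where the inner supremum is over $P\in\mathcal P$ and the outcome law in the index trial. The estimator may be tailored to the list and may use unlimited computation.

\begin{theorem}
Suppose $\mathcal P$ has effective dimension $k$. Under either T1 or T2, for all $n,m,K\ge1$,
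\[
R^*(n,K)\asymp\frac{\sqrt{k\min(B,k)}}{n}+\frac1m ,
\]
with constants depending only on $c_0$, $C_0$, and $\Gamma$. The lower bound also holds for the risk at any single sample size $N\in[n,2n]$. It holds even if $P_X$ is known, T1 and T2 are both true, and the rules take only the values $1/2$ and $1$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Order of the worst-case mean squared error, averaged over $N\in[n,2n)$ and omitting the term $1/m$. The last column allows lists of any length.}
\medskip
\begin{tabular}{lccc}
\toprule
Outcome model & Fixed population & One known rule & Free choice\\
\midrule
$k$ strata & $n^{-1}$ & $\sqrt k/n$ & $k/n$\\
$\beta$-H\"older on $[0,1]^d$ & $n^{-1}$ & $n^{-(4\beta+d)/(4\beta+2d)}$ & $n^{-2\beta/(2\beta+d)}$\\
Unrestricted & $n^{-1}$ & $n^{-1/2}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Table 1 lists special cases, which have three consequences. First, when $m\ge n$, the parametric rate is attainable for every prespecified rule if and only if $k$ stays bounded. Exact knowledge of the participation odds no longer compensates for a slowly converging outcome model, whatever estimator is used. Second, if the designers choose freely and the model is unrestricted, no estimator is uniformly consistent, even when the chosen weights are disclosed. Third, comparing the common treatment arms gives no warning, because $g_{1,0}=g_{0,0}$ in the laws used for the lower bound.

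The lower bound uses about $\sqrt{k/B}$ weak effect modifiers, each hidden among many false candidates. The rules enrich the trial on candidates for which the external evidence is borderline. The main step, Lemma 5, shows that with probability bounded away from zero some true modifier is borderline, despite the dependence among modifiers that the data induce.

\subsection{Estimation at a fixed external sample size}

Theorem 1 allows a few sample sizes to be exceptional. At a fixed size, noise in the outcomes can partly replace variation in $N$.

Let the covariate space be infinite, and fix $\kappa\in(0,1/4]$. Let $\mathcal P_\kappa$ contain all laws with binary outcomes and $\kappa\le g_{0,a}\le1-\kappa$ for $a=0,2$. Suppose the analyst has $\lceil\sqrt n\rceil$ further independent draws from $P_X$, without outcomes. A \emph{synthetic record} combines one of these draws with a treatment and an outcome generated by fair coins.

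The procedure of depth $t$ chooses disjoint sets $I_1,\dots,I_t$ of $h$ positions uniformly at random, and draws one synthetic record for each position. It starts from $f=0$. At step $s=1,\dots,t$, it forms a dataset by replacing positions $I_s\cup\dots\cup I_t$ of $D_n$ with their synthetic records. It then updates $f$ using that dataset and the real records in $I_s$. We take $h=\lceil B^{1/2}n^{1/4}\rceil$, draw $t$ uniformly from $\{0,\dots,\lfloor\sqrt n/h\rfloor-1\}$, and insert the result in \eqref{eq:om}. If $B>\sqrt n/16$, we use $f=0$. That a few synthetic records are hard to detect is the principle of sample amplification \cite{axelrod}.

Define $R^{\mathrm{fix}}(n,K)$ as $R^*(n,K)$ was defined, with $R_n$ in place of the average.

\begin{theorem}
Assume T1 or T2.

\noindent\textbf{(a) Threshold for consistency.} In the model $\mathcal P_\kappa$, with the additional covariate draws,
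\[
c\min\Big(1,\frac B{\sqrt n}\Big)\le R^{\mathrm{fix}}(n,K)\le C\Big(\frac B{\sqrt n}\Big)^{1/2}+\frac4m ,
\]
where $c>0$ is universal and $C$ depends only on $\kappa$ and $\Gamma$. The procedure above attains the upper bound. Hence, as $n,m\to\infty$, $R^{\mathrm{fix}}(n,K)\to0$ if and only if $\log K=o(\sqrt n)$.

\noindent\textbf{(b) Need for outcome noise.} If all outcome laws on $[0,1]$ are allowed, then $R^{\mathrm{fix}}(n,1)\ge c$ for all $n$ and $m$.
\end{theorem}

Part (b) adapts the linear-code example of \cite{gastpar}. In the unrestricted model, the threshold implied by Theorem 2 is $\log K=o(n)$. Variation in the sample size therefore changes what can be estimated, although $N$ is ancillary.

\subsection{Statistical inference}

Let $\overline R$ be the upper bound in Theorem 1 or Theorem 3(a). By Markov's inequality, the interval $\widehat\theta\pm(\overline R/\alpha)^{1/2}$ covers the selected effect with probability at least $1-\alpha$, in finite samples and however the designers choose from the list. For Theorem 1, this probability includes the draw of $N$.

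\section{DISCUSSION}

In the models we study, blinding, prespecification, and free choice of the index population lead to three different worst-case rates. This is so under both identification strategies. The results favor withholding part of the external data whenever possible: by Lemma 2, keeping a fixed fraction from the designers restores the parametric rate. When all records have already been seen, a reproducible account of how the design was derived from them retains statistical value that the final enrollment weights alone do not.

The upper bounds control $\langle r(\cdot\,;D),\mu-f\rangle$ for any data-dependent function $r$ with values in $[0,1]$, so they apply beyond trials. If $r$ is a fitted classifier and $Z=2Y-1$, its misclassification probability is $\E Y-\langle r,\mu\rangle$. Under the sampling conditions of Theorem 1 or 3(a), that probability can thus be estimated from the training data and unlabeled covariates, for any learning algorithm.

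Our results have limitations. The rates describe the least favorable rules, which are contrived, and a particular rule may be much more benign. We have not optimized the constants or evaluated the estimators numerically. Finally, we have not determined the exact rate at a fixed sample size. For one rule in $\mathcal P_\kappa$ and $m\ge n$, we show only that the minimax mean squared error lies between the orders $n^{-1/2}$ and $n^{-1/4}$.

\section*{SUPPLEMENT}

\subsection*{S1. Proofs of Lemma 2 and Theorem 1}

Consider $K$ averages, each of $h$ independent variables with values in $[-2,2]$. Let $e$ be their largest absolute deviation from their means. Hoeffding's inequality gives $\Pr(e^2>x)\le\min\{1,2K\exp(-hx/8)\}$. Integrating over $x$,
\begin{equation}\label{eq:max}
\E e^2\le8B/h .
\end{equation}

\begin{proof}[Proof of Lemma 2]
The estimator is the index mean of $Z$ minus the external ratio $\sum_i r_j(X_i)Z_i/\sum_i r_j(X_i)$. The first term has variance at most $1/m$. The error of the second is at most $\Gamma$ times the absolute value of the average of $r_j(X_i)\{Z_i-\int\mu\,dQ_j\}$. These variables have mean zero and lie in $[-2,2]$, so \eqref{eq:max} applies.
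\end{proof}

Write $b^*(f,D)=\max_j|\langle r_j(\cdot\,;D),\mu-f\rangle|$. By Lemma 1, the estimator \eqref{eq:om} has conditional bias $\int(\mu-f)\,dQ_j$ and conditional variance at most $4/m$. Since $r_j\ge1/\Gamma$,
\begin{equation}\label{eq:reduce}
R_N\le\Gamma^2\E b^*(f,D_N)^2+4/m .
\end{equation}

\begin{lemma}
Fix $f$ and $D$. Let $f^+$ be the update based on $h$ independent records from $P$. Then
\[
\E\|\mu-f^+\|^2\le\|\mu-f\|^2-\tfrac12b^*(f,D)^2+40B/h .
\]
\end{lemma}

\begin{proof}
Put $b_j=\langle r_j(\cdot\,;D),\mu-f\rangle=\E\widehat b_j$ and $e=\max_j|\widehat b_j-b_j|$. Truncation cannot increase the distance to $\mu$, and $\|r_J\|\le1$. Hence
\[
\|\mu-f^+\|^2-\|\mu-f\|^2\le-2\widehat b_Jb_J+\widehat b_J^{\,2}\le e^2-b_J^2 .
\]
The choice of $J$ gives $b^*\le|b_J|+2e$, so $b_J^2\ge(b^*)^2/2-4e^2$. Now apply \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Define all the $f_N$ on one infinite sequence of records, and put $\Psi_N=\E\|\mu-f_N\|^2$. The function $f_N$ depends only on $D_N$, so Lemma 3 gives
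\[
\tfrac12\E b^*(f_N,D_N)^2\le\Psi_N-\Psi_{N+h}+40B/h .
\]
Sum over $n\le N<n+H$. The sum telescopes within each residue class modulo $h$, and each class starts from a value at most $\varepsilon^2$. Therefore
\[
\frac1H\sum_N\E b^*(f_N,D_N)^2\le\frac{2h\varepsilon^2}H+\frac{80B}h
\le\frac{2\varepsilon^2}H+4\sqrt{40}\,\varepsilon\sqrt{\frac BH}\le30\,\varepsilon\sqrt{\frac BH}.
\]
With \eqref{eq:reduce}, this proves the first claim.

Each $f_N$ involves at most $H/h$ updates, so $\Psi_N\le\varepsilon^2+40BH/h^2\le2\varepsilon^2$. In the setting of the second claim, the Cauchy--Schwarz inequality bounds the absolute bias by $\Gamma b^*(f_N,D_N)+\varrho\|\mu-f_N\|$. Squaring and averaging gives the stated bound.
\end{proof}

\subsection*{S2. A reduction for the lower bounds}

Consider a family of external laws with a common $P_X$, and let all index outcomes be fair coins. Then $\theta_j=-\int\mu\,dQ_j$. Given $D_N$ and $j$, the index data have the same law throughout the family. The same is true of any additional draws from $P_X$.

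\begin{lemma}
Place a prior on such a family. Suppose the external data select at most $K$ statements about the parameter, each with posterior probability at most $1/2$, and each statement has a rule $j$ attached to it. Suppose there are constants $y$ and $\Delta>0$ such that, on an event $G$, $\int\mu\,dQ_j$ is at least $y+\Delta$ if the statement is true and at most $y$ if it is false. Then every estimator has Bayes risk at least
\[
\frac{\Delta^2}4\Big\{\tfrac12\Pr(\text{some selected statement is true})-\Pr(G^c)\Big\}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, we may replace the estimator under rule $j$ by its conditional mean given $D_N$, which does not depend on the parameter. Declare a statement true if the resulting estimate of $\int\mu\,dQ_j$ exceeds $y+\Delta/2$. On $G$, a wrong declaration entails an estimation error of at least $\Delta/2$ under some rule.

Let $\eta$ be the posterior probability that some selected statement is true. If any statement is declared true, a wrong declaration has posterior probability at least $1/2$. If none is, it has posterior probability $\eta$. Both are at least $\eta/2$.
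\end{proof}

\subsection*{S3. Existence of a borderline modifier}

Let $L$ be an integer with $\ell=\log L\ge100B$. Put $M=\lceil\ell/B\rceil$ and $T=8\ell$, so that
\[
1/8\le BM/T\le1.01/8 .
\]
Let $W_1,\dots,W_{2M}$ be independent and uniform on $\{1,\dots,L\}$. We call the indices $b\le2M$ \emph{blocks}. Let $\mathcal D$ be an observation with three properties:
\begin{enumerate}
\item[(i)] the posterior of $W$ given $\mathcal D$ is everywhere positive;
\item[(ii)] the joint law of $W$ and this posterior is invariant under permutations of the blocks;
\item[(iii)] for each $b$, the mutual information between $W_b$ and $\mathcal D$, given the other blocks, is at most $\ell/100$.
\end{enumerate}

We now reveal random \emph{hints}, generated with independent auxiliary randomness. For each $b\le M$, draw $t_b$ uniformly from $[0,T]$. Reveal $t_b$ and the path
\[
t\,\mathbf e_{W_b}+\beta_b(t),\qquad 0\le t\le t_b,
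\]
where $\mathbf e_l$ is the $l$th coordinate vector and $\beta_b$ is a standard Brownian motion in $\mathbb R^L$. Also draw $i_0$ uniformly from $\{0,\dots,M-1\}$, and reveal $i_0$ and $W_{M+1},\dots,W_{M+i_0}$. The first device is taken from stochastic localization \cite{elalaoui} and the second from the pinning lemma \cite{montanari}.

Call a pair $(b,l)$ with $b\le M$ \emph{borderline} if the posterior probability of $W_b=l$, given $\mathcal D$ and the hints, lies in $[(1+e^B)^{-1},1/2]$. Let $U$ be the number of $b\le M$ for which $(b,W_b)$ is borderline.

\begin{lemma}
Under (i)--(iii), $\E U\le1/2$ and $\Pr(U\ge1)\ge c_1$, where $c_1=10^{-7}$.
\end{lemma}

\begin{proof}
If $p$ is the posterior probability of the true value of a block, call $\Omega=1/p-1$ the \emph{odds} of that block. The true value is borderline exactly when $0\le\log\Omega\le B$.

\medskip\noindent\emph{Step 1: the effect of a block's own hint.}
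Start from information that, together with $W_b$, is independent of $\beta_b$, and that gives $W_b$ a positive posterior $\pi$. After the hint for $b$ is observed up to time $t$, the odds are
\[
\Omega(t)=\sum_{l\ne W_b}\frac{\pi_l}{\pi_{W_b}}\exp\{\beta_{b,l}(t)-\beta_{b,W_b}(t)-t\}.
\]
Condition on the initial information and on $W_b$. It\^o's formula gives $d\Omega/\Omega=\sum_{l\ne W_b}\alpha_l(t)\,d\beta_{b,l}-d\beta_{b,W_b}$, where $\alpha(t)$ is a probability vector. Hence
\begin{equation}\label{eq:ito}
\log\Omega(t)=\log\Omega(0)+\mathcal M_t-\tfrac12\langle\mathcal M\rangle_t,
\qquad1\le d\langle\mathcal M\rangle_t/dt\le2,
\end{equation}
for a continuous martingale $\mathcal M$.

By the Dambis--Dubins--Schwarz theorem \cite{revuz}, $\log\Omega$ is a Brownian motion with drift $-1/2$ run on the clock $\langle\mathcal M\rangle$. Such a Brownian motion, started at $x_0$, has expected occupation density $2\min(1,e^{x_0-x})$ at $x$. The clock has rate at least one. So, for measurable $F\ge0$,
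\begin{equation}\label{eq:occ}
\E F\{\log\Omega(t_b)\}\le\frac2T\int_{-\infty}^\infty F(x)\,dx .
\end{equation}
Taking $F=1_{[0,B]}$ gives $\E U\le2BM/T\le1/2$.

\medskip\noindent\emph{Step 2: time spent borderline.}
Consider block 1, and start from $\mathcal D$ and all the other hints. Let $p$ be the initial posterior probability of its true value. The other hints depend only on the other blocks and on independent noise, so (iii) gives $\E\log(Lp)\le\ell/100$. Since $\E\{1/(Lp)\}=1$, the negative part of $\log(Lp)$ has mean at most one. Markov's inequality yields
\[
\Pr\{\log\Omega(0)\le B\}\le\frac{\ell/100+1}{\ell-B-1}<0.03 .
\]
Next, $\E\Omega(0)=L-1$, and $\exp(\mathcal M_t/2-\langle\mathcal M\rangle_t/8)$ is a martingale. By \eqref{eq:ito},
\[
\Pr\{\Omega(T)\ge1\}\le\E\Omega(T)^{1/2}\le e^{-T/8}\sqrt L=e^{-\ell/2}<0.01 .
\]

Outside these two events, $\log\Omega$ hits $B/2$ before time $T$. During the next $B/100$ units of time, its drift contributes at most $B/100$. By Doob's inequality, its martingale part moves by $B/4$ or more with probability at most $(2B/100)/(B/4)^2\le0.32$. If it does not, $\log\Omega$ stays in $(0,B)$ throughout that period, which must end before $T$ because $\log\Omega(T)<0$. Thus
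\begin{equation}\label{eq:time}
\Pr\big\{\log\Omega\text{ spends at least }B/100\text{ units of time in }[0,B]\text{ before }T\big\}\ge0.6 .
\end{equation}

\medskip\noindent\emph{Step 3: few other blocks are borderline at the same time.}
Fix $b\in\{2,\dots,M\}$. Let $\Omega'(t)$ be the odds of block $b$ when $t_1$ is set to $t$ and all other hints are retained. Put $\Omega^-=\Omega'(0)$, and let $\Omega^+$ be the odds of block $b$ when $W_1$ is revealed exactly.

Given $W_b$, the reciprocal of the posterior probability of its true value is a martingale as information increases; this follows from Bayes' formula and (i). So $(\Omega'(t))_{t\le T}$, followed by $\Omega^+$, is a positive martingale that is continuous on $[0,T]$.

Let $E_b$ be the event that $\Omega'(t)\in[1,e^B]$ for some $t\le T$. Markov's inequality at the first such time gives $\Pr(E_b)\le2\Pr(E_b,\ \Omega^+\le2e^B)$. Therefore
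\[
\tfrac12\Pr(E_b)\le\Pr(E_b,\ \Omega^-\le1)+\Pr(\tfrac12\le\Omega^+\le2e^B)+\Pr(\Omega^->1,\ \Omega^+<\tfrac12).
\]
By the maximal inequality for positive martingales, the first term is at most $\E[\Omega^-I(\Omega^-\le1)]$. Applying \eqref{eq:occ} to block $b$ bounds this by $2/T$, and bounds the second term by $2(B+\log4)/T$.

For the third term, let $\pi^-$ and $\pi^+$ be the corresponding posterior vectors for $W_b$. On the event in question, one of their coordinates differs by more than $1/6$. Since $\pi^-$ is a conditional expectation of $\pi^+$, the term is at most
\[
36\E|\pi^+-\pi^-|^2=36\big(\E|\pi^+|^2-\E|\pi^-|^2\big).
\]
Let $\Phi(i)\in[0,1]$ be the expected squared norm of the posterior of $W_b$ given $\mathcal D$, the hints for blocks $2,\dots,M$, and the exact values of $i$ of the blocks $1,M+1,\dots,2M$. By (ii), it does not matter which $i$ blocks these are. Hence
\[
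\E|\pi^+|^2-\E|\pi^-|^2=\frac1M\sum_{i=0}^{M-1}\{\Phi(i+1)-\Phi(i)\}\le\frac1M .
\]
The count $V=\sum_{b=2}^MI(E_b)$ therefore satisfies
\[
\E V\le2M\Big\{\frac{2+2B+2\log4}T+\frac{36}M\Big\}<74,
\]
and so $\Pr(V>740)\le0.1$.

\medskip\noindent\emph{Step 4: conclusion.}
The variable $t_1$ is independent of $V$ and of the path in \eqref{eq:time}, jointly. So, with probability at least $0.5\,B/(100T)$, the pair $(1,W_1)$ is borderline and $V\le740$. In that case $U\le741$. By symmetry,
\[
\Pr(U\ge1)=M\E\Big[\frac{I\{(1,W_1)\text{ is borderline}\}}{\max(U,1)}\Big]
\ge\frac{MB}{200\cdot741\,T}\ge c_1 .\qedhere
\]
\end{proof}

\subsection*{S4. Proof of Theorem 2}

\noindent\emph{Upper bound.}
Truncate the estimator in M1 to $[-1,1]$. If $B\le k$, apply Theorem 1 with $H=n$ and $\varepsilon^2=\min(C_0k/n,4)$. If $B>k$, use $\widehat\theta(\widetilde\mu)$ and \eqref{eq:reduce}, noting that $b^*(\widetilde\mu,D)\le\|\mu-\widetilde\mu\|$.

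\medskip\noindent\emph{Preliminary reductions for the lower bound.}
The term $1/m$ follows from the two-point method \cite[Theorem 2.2]{tsybakov}, applied to binary index outcomes with $g_{1,1}=1/2\pm1/(4\sqrt m)$.

For the other term, take the external laws in M2 and let the index outcomes be fair coins. Set $\E[Y^2\mid X,S=1]=g_{0,2}(X)$, so that T1 and T2 both hold. Under either definition of $Z$,
\[
\mu(x)=\delta\,u(x)\,v_{q(x)},\qquad\delta=c_0\sqrt{k/n}.
\]

Let $\lambda\in(0,1)$ be a small universal constant, chosen below. If $(\lambda/100)^2k<2$, then $k$ is bounded. The laws with $v\equiv1$ and $v\equiv-1$ then have bounded Kullback--Leibler divergence in samples of size at most $2n$. For the constant rule, their estimands differ by $2\delta u_0$. The two-point method gives risk of order at least $k/n$, which suffices.

Otherwise we may assume $B\le(\lambda/100)^2k$. Indeed, the risk is nondecreasing in $K$. If the inequality fails, we replace $K$ by the largest value that satisfies it, for which $B\ge(\lambda/100)^2k/2$.

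\medskip\noindent\emph{The prior.}
Put $L=\lceil\exp(\lambda\sqrt{kB})\rceil$ and define $\ell$ and $M$ as in Section S3. Then $\lambda\sqrt{kB}\le\ell\le2\lambda\sqrt{kB}$ and $\ell\ge100B$. Also
\begin{equation}\label{eq:sizes}
\ell/(8\lambda^2)\le k/M\le\ell/\lambda^2 .
\end{equation}
Let $\xi_{q,b,l}$, for $q\le k$, $b\le2M$, and $l\le L$, be independent random signs, independent of $W$. Set
\[
\omega=(2M)^{-1/2},\qquad
s_q=\sin\Big(\omega\sum_{b=1}^{2M}\xi_{q,b,W_b}\Big),\qquad v_q=\lambda s_q/15 .
\]

Fix $N\le2n$ and let $\mathcal D=(\xi,D_N)$. Property (i) holds because all risks lie in $[1/4,3/4]$, and (ii) holds by symmetry. Changing one $W_b$ changes each risk by at most $2\omega\delta\lambda/15$. Bernoulli laws with parameters $p,p'\in[1/4,3/4]$ have divergence at most $16(p-p')^2/3$. By \eqref{eq:sizes}, the mutual information in (iii) is therefore at most
\[
2n\cdot\frac{16}3\Big(\frac{2\omega\delta\lambda}{15}\Big)^2\le\frac{2\lambda^2k}{225M}\le\frac\ell{100}.
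\]
Thus Lemma 5 applies.

\medskip\noindent\emph{Separation of the estimands.}
To the statement $W_b=l$, attach the enrollment weights $(3+\xi_{q(x),b,l})/4\in\{1/2,1\}$. The resulting population $Q$ has
\[
\int\mu\,dQ=\frac{\lambda\delta u_0}{15}\cdot
\frac{k^{-1}\sum_q(3+\xi_{q,b,l})s_q}{k^{-1}\sum_q(3+\xi_{q,b,l})}.
\]
The denominator of the second fraction lies in $[2,4]$. Given $W$, its numerator is an average of $k$ independent variables in $[-4,4]$. Their mean is zero if $l\ne W_b$. If $l=W_b$, it is
\[
\sin\omega\,\cos^{2M-1}\omega\ge\omega\cos^{2M}\omega\ge\omega(1-M\omega^2)=\omega/2 .
\]

Let $G$ be the event that all $ML$ numerators with $b\le M$ lie within $\omega/16$ of their means. Hoeffding's inequality and \eqref{eq:sizes} give
\[
\Pr(G^c)\le2ML\exp\{-k/(2^{14}M)\}\le4\ell\exp\{\ell-\ell/(2^{17}\lambda^2)\}.
\]
Since $\ell\ge100$, we can fix $\lambda$ so that this is at most $c_1^2/56$. On $G$, the second fraction is at least $7\omega/64$ for a true statement and at most $2\omega/64$ for a false one. Lemma 4 therefore applies with
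\[
\Delta=\lambda\delta u_0\omega/192,\qquad\Delta^2\asymp\frac k{nM}\asymp\frac{\sqrt{kB}}n .
\]

\medskip\noindent\emph{The rules.}
Let $\mathcal A$ be the set of borderline pairs. Among its subsets of size $\min(K,|\mathcal A|)$, select one with the largest posterior probability of containing a true pair. Rule $j$ uses the weights attached to the $j$th selected pair. Any remaining rules equal one, as do all rules on datasets that cannot occur under the prior. Once $\xi$ and the hints are fixed, these rules are functions of the external data alone.

Let $\mathcal F$ be generated by $\mathcal D$ and the hints. Each borderline pair has posterior probability at least $(1+e^B)^{-1}\ge1/(7K)$, so $|\mathcal A|\le7K\E[U\mid\mathcal F]$. By Lemma 5 and Markov's inequality,
\[
\Pr(U\ge1,\ |\mathcal A|\le7K/c_1)\ge c_1/2 .
\]
When $|\mathcal A|\le7K/c_1$, a uniformly random subset of the stated size contains any given element of $\mathcal A$ with probability at least $c_1/7$. The selected subset does at least as well in posterior probability. It therefore contains a true pair with probability at least $c_1^2/14$.

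\medskip\noindent\emph{Conclusion.}
Condition on $\xi$ and the hints. This fixes a list of rules and a prior on $\mathcal P$, neither of which depends on $N$. Lemma 4 bounds the conditional Bayes risk by a quantity that does not depend on the estimator. For each $N\le2n$, the expectation of that quantity is at least
\[
\frac{\Delta^2}4\Big(\frac{c_1^2}{28}-\frac{c_1^2}{56}\Big)\asymp\frac{\sqrt{kB}}n .
\]
Some realization of $\xi$ and the hints attains this bound on average over $n\le N<2n$. Likewise, some realization attains it at any given $N$. \qed

\subsection*{S5. Proof of Theorem 3}

\noindent\emph{Upper bound in (a).}
If $B>\sqrt n/16$, the bound follows from \eqref{eq:reduce} with $f=0$. Otherwise $h\le\sqrt n/2$, and $H=\lfloor\sqrt n/h\rfloor$ satisfies $H\ge\sqrt n/(2h)$ and $Hh\le n/2$.

The likelihood ratio of a synthetic record to a real one has variance $\E[1/\{4g(1-g)\}]-1\le1/(2\kappa)$ under $P$, where $g=g_{0,A}(X)$. Suppose one of $n'\ge n/2$ real records, chosen uniformly, is replaced by a synthetic one. The likelihood ratio of the resulting sample is the average of $n'$ independent copies of that ratio. The total variation distance is therefore at most $1/(2\sqrt{\kappa n})$. By the triangle inequality, replacing $h$ such records one at a time changes the law by at most $h/(2\sqrt{\kappa n})$.

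Let $f^{(t)}$ be the output at depth $t$, and put $\Psi_t=\E\|\mu-f^{(t)}\|^2$. Define
\[
\Lambda(f,D)=\|\mu-f\|^2-\tfrac12b^*(f,D)^2\in[0,4].
\]
Consider the procedure of depth $t+1\le H$, and let $D'$ be $D_n$ with the positions in $I_{t+1}$ replaced. Its first $t$ steps are exactly the procedure of depth $t$ applied to $D'$; call their output $f'$. Its last step updates $f'$ using $D'$ and the real records in $I_{t+1}$. These records are independent of $(f',D')$, so Lemma 3 gives
\[
\Psi_{t+1}\le\E\Lambda(f',D')+40B/h .
\]

Condition on $I_1,\dots,I_t$ and their synthetic records. Then $f'$ is the same function of $D'$ as $f^{(t)}$ is of $D_n$, and the laws of $D'$ and $D_n$ differ by at most $h/(2\sqrt{\kappa n})$. Hence
\[
\Psi_{t+1}\le\Psi_t-\tfrac12\E b^*(f^{(t)},D_n)^2+\frac{40B}h+\frac{2h}{\sqrt{\kappa n}} .
\]
Summing over $t$ and using $\Psi_0\le1$,
\[
\frac1H\sum_{t=0}^{H-1}\E b^*(f^{(t)},D_n)^2\le\frac2H+\frac{80B}h+\frac{4h}{\sqrt{\kappa n}}
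\le\Big(88+\frac8{\sqrt\kappa}\Big)\Big(\frac B{\sqrt n}\Big)^{1/2}.
\]
Now apply \eqref{eq:reduce}.

\medskip\noindent\emph{Lower bound in (a).}
The model $\mathcal P_\kappa$ has effective dimension $n$. If $\min(B,\sqrt n)$ is at most a universal constant, the bound follows from Theorem 2 at $N=n$. We may therefore assume that $B$ and $n$ both exceed a large constant.

Let $X$ be uniform on $\{-1,1\}^L$, identified with a finite subset of the covariate space. Let $W=0$ with probability $1/2$, and otherwise let $W$ be uniform on $\{1,\dots,L\}$. Set $g_{0,2}(x)=1/2+x_W/4$, with $x_0=0$, and let all other observed risks be $1/2$. The likelihood ratio of $W=l$ to $W=0$ is
\[
\mathcal L_l=\prod_{i:\,A_i=2}\{1+X_{il}(2Y_i-1)/2\}.
\]
Given $W\ne0$, $\log\mathcal L_W$ is a sum of $n$ independent, identically distributed, bounded, nonconstant terms. Their law does not depend on $L$ and has a mean $\iota>0$. Take $L=\lceil e^{n\iota}\rceil$ and $K'=(K-1)/2$.

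Select the statements $W=l$ for which $L/K'\le\mathcal L_l\le L$, keeping the first $K$ if there are more. Each has posterior probability $\mathcal L_l/(L+\sum_{l'}\mathcal L_{l'})\le1/2$. Attach the weights $(3+x_l)/4$, for which $\int\mu\,dQ=I(W=l)/12$.

Condition on $W\ne0$, its value, the treatments, the outcomes, and the covariates $X_{iW}$. Every other $\mathcal L_l$ then has mean one. By Markov's inequality, the expected number of them that reach $L/K'$ is at most $K'$. So, with probability at least $1/2$, at most $K-1$ of them do. A true statement is thus selected with probability at least
\[
\tfrac14\Pr\big(\log L-\log K'\le\log\mathcal L_W\le\log L\ \big|\ W\ne0\big).
\]
By the Berry--Esseen theorem, this is at least $c\min(1,B/\sqrt n)-C/\sqrt n$ for universal constants. The second term is at most half the first when $B$ and $n$ are large enough. Lemma 4 with $\Delta=1/12$ completes the proof.

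\medskip\noindent\emph{Part (b).}
Let $X$ be uniform on $\mathbb F_2^{n+1}$, and give $w$ the uniform prior on the same space. Put $\chi_w(x)=(-1)^{w\cdot x}$. In the external trial, let $Y=1/2+\chi_w(X)/4$ if $A=2$ and $Y=1/2-\chi_w(X)/4$ if $A=0$. Let the index outcomes be fair coins. Then $\mu=\chi_w/4$ under T1 and $\mu=\chi_w/2$ under T2.

The rule finds the first nonzero $w'$ consistent with the external data and uses the weights $(3+\chi_{w'})/4$. With probability at least $1/2$, the $n$ covariate vectors are linearly independent. Exactly two values of $w$ are then consistent with the data, and they are equally likely. The integral $\int\chi_w\,dQ$ equals $1/3$ when $w=w'$, and equals $0$ or $1$ otherwise. The posterior variance of the estimand is therefore at least $(1/24)^2$ with probability at least $1/2$. \qed

\begin{thebibliography}{99}
\small
\bibitem{ung} Ung L, Wang G, Haneuse S, Hernandez-Diaz S, Hern\'an MA, Dahabreh IJ. Constructing external comparator groups via transportability in mean or in effect measure. arXiv:2604.19977 (2026).
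\bibitem{robinsritov} Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319 (1997).
\bibitem{fda} US Food and Drug Administration. \emph{Considerations for the Design and Conduct of Externally Controlled Trials for Drug and Biological Products}. Draft guidance (2023).
\bibitem{xin} Xin J, Fang H, Huang Z, Yoshida S, Ma W. Covariate-adaptive enrollment for single-arm trials with external controls. arXiv:2611.39438 (2026).
\bibitem{hanada} Hanada K, Kojima M. Outcome-blinded sample size re-estimation for externally controlled single-arm trials using baseline covariates. arXiv:2607.25159 (2026).
\bibitem{scheffe} Scheff\'e H. A method for judging all contrasts in the analysis of variance. \emph{Biometrika} 40, 87--104 (1953).
\bibitem{berk} Berk R, Brown L, Buja A, Zhang K, Zhao L. Valid post-selection inference. \emph{Annals of Statistics} 41, 802--837 (2013).
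\bibitem{fithian} Fithian W, Sun D, Taylor J. Optimal inference after model selection. arXiv:1410.2597 (2014).
\bibitem{kivaranovic} Kivaranovic D, Leeb H. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{Journal of the American Statistical Association} 116, 845--857 (2021).
\bibitem{dwork} Dwork C, Feldman V, Hardt M, Pitassi T, Reingold O, Roth A. The reusable holdout: preserving validity in adaptive data analysis. \emph{Science} 349, 636--638 (2015).
\bibitem{zrnic} Zrnic T, Jordan MI. Post-selection inference via algorithmic stability. \emph{Annals of Statistics} 51, 1666--1691 (2023).
\bibitem{zhang} Zhang C-H. Estimation of sums of random variables: examples and information bounds. \emph{Annals of Statistics} 33, 2022--2041 (2005).
\bibitem{dawid} Dawid AP. Selection paradoxes of Bayesian inference. In \emph{Multivariate Analysis and Its Applications}, 211--220 (Institute of Mathematical Statistics, 1994).
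\bibitem{gastpar} Gastpar M, Nachum I, Shafer J, Weinberger T. Fantastic generalization measures are nowhere to be found. \emph{International Conference on Learning Representations} (2024).
\bibitem{hebert} H\'ebert-Johnson \'U, Kim MP, Reingold O, Rothblum GN. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning} (2018).
\bibitem{kim} Kim MP, Kern C, Goldwasser S, Kreuter F, Reingold O. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proceedings of the National Academy of Sciences} 119, e2108097119 (2022).
\bibitem{blum} Blum A, Kalai A, Langford J. Beating the hold-out: bounds for $K$-fold and progressive cross-validation. \emph{Conference on Computational Learning Theory} (1999).
\bibitem{hardt} Hardt M, Rothblum GN. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{IEEE Symposium on Foundations of Computer Science} (2010).
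\bibitem{gyorfi} Gy\"orfi L, Kohler M, Krzy\.zak A, Walk H. \emph{A Distribution-Free Theory of Nonparametric Regression} (Springer, 2002).
\bibitem{axelrod} Axelrod B, Garg S, Sharan V, Valiant G. Sample amplification: increasing dataset size even when learning is impossible. \emph{International Conference on Machine Learning} (2020).
\bibitem{elalaoui} El Alaoui A, Montanari A. An information-theoretic view of stochastic localization. \emph{IEEE Transactions on Information Theory} 68, 7423--7426 (2022).
\bibitem{montanari} Montanari A. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 385--403 (2008).
\bibitem{revuz} Revuz D, Yor M. \emph{Continuous Martingales and Brownian Motion}, 3rd ed.\ (Springer, 1999).
\bibitem{tsybakov} Tsybakov AB. \emph{Introduction to Nonparametric Estimation} (Springer, 2009).
\end{thebibliography}

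\end{document}
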